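# AltHG-Test: A Near-Optimal Alternative Annotator Test for Every Group, Without Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacement tests compare a large language model (LLM) with a pool of human annotators, or with a few groups whose membership is recorded. An LLM can pass such tests and still fail a group that nobody recorded. We study the stronger claim that the LLM is non-inferior, in the sense of the AltRA-Test, within *every* group that makes up at least a fraction $\beta$ of the pool. No group labels are available, and no model of the annotators' perspectives is assumed. We prove that testing this claim at resolution $\varepsilon$ takes $\tilde\Theta(1/(\beta\varepsilon^3))$ human labels. The upper bound is attained by the Alternative Annotator Test for Hidden Groups (AltHG-Test), which is valid in finite samples and uses a fixed design with very unequal workloads. The lower bound holds for every adaptive design. We also show that equal workloads, whether dense or sparse, require $\tilde\Omega(1/(\beta\varepsilon^4))$ labels, and that no number of anonymous labels suffices. A shared panel, in contrast, is unnecessary: for fixed $\beta$, the optimal rate is attained with two labels per item.

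## 1 Introduction

Before annotation is handed to an LLM, researchers need evidence that little is lost. The AltRA-Test (Omar et al., 2026) supplies it by placing the LLM in one seat of a human panel and checking that inter-annotator agreement (IAA) drops by less than a margin. Because the panel is drawn from the whole pool, the verdict concerns the pool as a whole.

In subjective tasks, this verdict can hide the failures that matter most. On DICES-350, Omar et al. find that four LLMs pass against the pool, but only one passes within all 13 demographic groups. That analysis was possible because demographics had been collected. Often they are not, and people who share a perspective need not share any recorded attribute.

We therefore ask whether an LLM can be shown to pass within every sufficiently large group, with no group labels at all. The difficulty is that each group sets its own standard. An LLM may disagree often with a set of careless annotators, since they also disagree with each other. It may not disagree equally often with a coherent minority. A test must separate these cases over all subsets of the pool.

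In this work, we determine the cost of this guarantee up to logarithmic factors (Table 1). Testing a known partition into $1/\beta$ groups takes about $1/(\beta\varepsilon^2)$ labels by direct sampling. Our results show that covering all groups, none of them known, costs one further factor of $1/\varepsilon$.

**Table 1:** Human labels needed to test one LLM in all groups of share at least $\beta$, at resolution $\varepsilon$. Constants and logarithms are omitted.

| Annotation design | Labels | Result |
|---|---|---|
| AltHG-Test | at most $1/(\beta\varepsilon^3)$ | Theorem 1(a) |
| AltHG-Test, two labels per item | at most $1/(\beta^2\varepsilon^3)$ | Theorem 1(b) |
| Any design, including adaptive ones | at least $1/(\beta\varepsilon^3)$ | Theorem 2 |
| Equal workloads, dense or sparse | at least $1/(\beta\varepsilon^4)$ | Theorem 3 |
| Anonymous labels | impossible | Proposition 1 |

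The design that attains the bound is a staircase. A small core of annotators labels every item, and successively larger cohorts label successively fewer items.

## 2 Related Work

**Replacement tests and annotator perspectives.** The Alt-Test (Calderon et al., 2025) compares an LLM with each observed annotator. The tests of J. He et al. (2025) and Omar et al. (2026) compare panel agreement before and after substitution. We take the replacement criterion from Omar et al., whose group-wise variant is the closest earlier procedure and requires group labels. Other group-level analyses of annotations also start from known groups (Ivey et al., 2025; Amin et al., 2026; Mehrotra et al., 2026). We know of no earlier replacement test for all unobserved groups.

**Worst-case subpopulations.** Protecting every subpopulation of a given size is an established goal (Hashimoto et al., 2018; Li et al., 2024). There, the loss is linear in the group, so the worst group consists of the individuals with the largest losses. Within-group agreement is quadratic in the group, which makes our problem closer to estimating a maximum cut (Goldreich et al., 1998). For arbitrary dense graphs, S. He (2026) proves a tight quartic non-adaptive query bound and a cubic adaptive lower bound. Disagreement matrices form a restricted class, those of negative type. This restriction allows a cubic non-adaptive design, and lower bounds for arbitrary graphs do not carry over to it.

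**Techniques.** Representing a cluster by a small sample of its members is due to Inaba et al. (1994). Our cohorts adapt multilevel Monte Carlo for nested risk (Giles, 2008; Giles and Haji-Ali, 2019). Encoding random constraints in a partition problem follows Feige (2002). We analyze adaptive tests through Fourier weights, as in Tal (2020), using a theorem of Sherstov et al. (2021). The workload bound uses moment matching, as in Tian et al. (2017) and Vinayak et al. (2019). Wang et al. (2022) prove related gaps between uniform and adaptive sampling for one-dimensional functionals.

## 3 Method

**Setup and notations.** Items $x$ are i.i.d., and annotators $v$ are drawn i.i.d. from a pool $\nu$, independently of the items. Annotator $v$ labels item $x$ according to an arbitrary distribution $W(v,x)$ on $L$ labels, independently across annotator–item pairs. We allow $M$ judges $f_1,\dots,f_M$, such as personas of one LLM. The usual case is $M=1$. Any randomness of a judge is included in $x$.

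The disagreement function $\delta\ge0$ is symmetric, vanishes on the diagonal, and has maximum $1$. We assume it is of *negative type*: $\sum_{a,b}y_ay_b\delta(a,b)\le0$ whenever $\sum_ay_a=0$. This covers nominal disagreement and squared differences of fixed scores or ranks. For maps $u,u'$ from items to label distributions, and for a label distribution $P$, let
$$
d(u,u')=\mathbb E_x\sum_{a,b}u_a(x)u'_b(x)\delta(a,b),\qquad D_e(P)=\sum_{a,b}P_aP_b\,\delta(a,b).
$$
We identify $v$ with the map $W(v,\cdot)$. The label marginals of $v$ and $f_i$ are $P_v$ and $Q_i$.

**Hidden groups.** A *$\beta$-group* is a distribution $G$ of annotators with $dG/d\nu\le1/\beta$. Every set of annotators of share at least $\beta$ defines one. Let $\mu_G=\mathbb E_GW(v,\cdot)$, $P_G=\mathbb E_GP_v$, $D_G=d(\mu_G,\mu_G)$ and $D_{G,i}=d(f_i,\mu_G)$. For panels of size $k\ge3$ drawn from $G$, the population values of Krippendorff's coefficient before and after substitution are
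$$
R_h(G)=1-\frac{D_G}{D_e(P_G)},\qquad
R_{m,i}(G)=1-\frac{(1-\frac2k)D_G+\frac2kD_{G,i}}{D_e\big((1-\frac1k)P_G+\frac1kQ_i\big)}.
$$
Let $\gamma\ge0$ be the AltRA margin factor, whose default at $k=3$ is $0.1$. We define
$$
\Delta_{\rm adj}(G)=\max_iR_{m,i}(G)-R_h(G)+\gamma\big(1-R_h(G)\big),\qquad
\Gamma=\inf_{\beta\text{-groups }G}\Delta_{\rm adj}(G).
$$
If $\Gamma>0$, then every $\beta$-group has a judge that meets the AltRA criterion within that group. As in Omar et al., chance disagreement must stay away from zero. We assume $D_e(P_G)\ge d_0$ for all $\beta$-groups, with a known $d_0\in(0,1/2]$.

**Tests and their cost.** A test may draw items, recruit annotators, and ask any recruited annotator to label any drawn item, all adaptively. It sees the items and the LLM labels, and knows annotators only by pseudonyms. Its cost is the number of human labels. The panel size $k$ defines the target and does not restrict the design.

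For $\beta,\varepsilon\in(0,1/2]$ and $\alpha\in(0,1/4]$, a *$(\beta,\varepsilon)$-test* satisfies
$$
\Gamma\le0\ \Rightarrow\ \Pr(\text{pass})\le\alpha,\qquad\qquad \Gamma\ge\varepsilon\ \Rightarrow\ \Pr(\text{pass})\ge1-\alpha .
$$
Throughout, constants may depend on $L,k,\gamma,d_0$ and on nothing else.

### 3.1 The AltHG-Test

The test combines two ideas. Disagreement within a group can be replaced by disagreement with a small committee of its members, which is linear in the group. The extremes of a linear quantity over all groups can then be estimated while measuring only a few annotators precisely.

**Staircase design.** Let $A$ be a sufficiently large constant, and let $\eta=2^{-J}$ be the largest power of two not exceeding $\varepsilon/A$. Set $s=1/\eta$, $\ell=\log\frac{M}{\alpha\beta\eta}$, $h=A(s+M)\ell$, and
$$
m=\Big\lceil\frac{As\ell}{\beta}\Big\rceil,\qquad t_j=\lceil A\ell\,4^j\rceil,\qquad n_j=\Big\lceil\frac{16Jh}{4^j\beta\eta^2}\Big\rceil\qquad(j=1,\dots,J).
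$$
We draw $t_J$ items. A core of $m$ annotators labels all of them. For each $j$, a separate cohort of $n_j$ annotators labels the first $t_j$.

**Committees.** A committee $C$ is any set of $s$ core annotators. Define
$$
u_C=\frac1s\sum_{v'\in C}W(v',\cdot),\qquad I_C=\frac1{s^2}\sum_{\substack{v',v''\in C\\ \text{distinct members}}}d(v',v''),
$$
where the second sum is over ordered pairs. The *profile* of an annotator is
$$
\xi_C(v)=\big(P_v,\ d(f_1,v),\dots,d(f_M,v),\ d(u_C,v)\big)\in[0,1]^p,\qquad p=L+M+1 .
$$
Its empirical version on the first $t_j$ items is $\hat\xi_{C,j}(v)$. The last coordinate of $\hat\xi_{C,j}(v)$ averages the observed disagreements of $v$ with the members of $C$. The estimates $\hat I_C$ and $\hat Q_i$ use all $t_J$ items.

**Multilevel estimation.** For $\|\lambda\|_1\le1$, we estimate $\sigma_C(\lambda)=\sup_G\mathbb E_G\langle\lambda,\xi_C(v)\rangle$, where $G$ ranges over $\beta$-groups. An annotator in cohort $j$ provides the scores $S_i=\langle\lambda,\hat\xi_{C,i}(v)\rangle$ for $i\le j$. Set $T_0=-1$, and let $T_i$ be the point of $[T_{i-1},T_{i-1}+2^{2-i}]$ closest to $S_i-2^{-i}$. The estimate is
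$$
\hat\sigma=\min_{\theta\in\eta\mathbb Z\cap[-1,3]}\Big\{\theta+\sum_{j=1}^J\frac1{\beta n_j}\sum_{\text{cohort }j}\big[(T_j-\theta)_+-(T_{j-1}-\theta)_+\big]\Big\}.\tag{1}
$$

**Statistical test.** Let $\mathcal N$ be an $\eta$-net of the unit $\ell_1$ ball of $\mathbb R^p$, with $|\mathcal N|\le(3/\eta)^p$. Let $\hat{\mathcal Z}_C$ consist of the vectors $y=(P,D_1,\dots,D_M,y_0)\in[0,1]^p$ such that $P$ is a distribution with $D_e(P)\ge d_0$ and
$$
\langle\lambda,y\rangle\le\hat\sigma_C(\lambda)+11\eta\quad\text{for all }\lambda\in\mathcal N .
$$
With $E_i=D_e((1-\frac1k)P+\frac1kQ_i)$, write
$$
\Lambda\big(P,(D_i),D;Q\big)=\max_i\Big\{\Big(\frac{1+\gamma}{D_e(P)}-\frac{1-2/k}{E_i}\Big)D-\frac{2D_i}{kE_i}\Big\},
$$
so that $\Delta_{\rm adj}(G)=\Lambda(P_G,(D_{G,i}),D_G;Q)$. The test statistic is
$$
\hat\Gamma=\min_C\ \min_{y\in\hat{\mathcal Z}_C}\Lambda\big(P,(D_i),\,2y_0-\hat I_C;\,\hat Q\big),\tag{2}
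$$
with $\hat\Gamma=0$ if all the sets are empty.

> **Algorithm 1: AltHG-Test**
> 1. Collect the labels of the core and of the $J$ cohorts.
> 2. For every committee $C$ and every $\lambda\in\mathcal N$, compute $\hat\sigma_C(\lambda)$ by (1).
> 3. Compute $\hat\Gamma$ by (2).
> 4. Return "pass" if $\hat\Gamma>\varepsilon/2$.

**Validity and cost.** For every pool satisfying the setup,
$$
\Pr\big(|\hat\Gamma-\Gamma|<\varepsilon/2\big)\ge1-\alpha,\qquad\text{using }\ O\Big(\frac{1/\varepsilon+M}{\beta\varepsilon^2}\,\ell^4\Big)\ \text{ human labels.}
$$
Thus $\hat\Gamma-\varepsilon/2$ is a simultaneous lower confidence bound for all $\beta$-groups, including groups defined after the data are seen. Up to $1/\varepsilon$ personas can be tested at the same order of cost as one judge. Theorem 1 in Appendix A gives the statement and its proof.

### 3.2 A Variant with Two Labels per Item

The staircase gives some items many labels, but this can be avoided. Give each annotator $v$ of cohort $j$ a separate list of $t'_j=\lceil (m/s)t_j\rceil$ fresh items. Each item is also labeled by one uniformly chosen core annotator $v'$. Compute $\hat\xi_{C,i}(v)$ from the first $t_i'$ items of the list, using as its last coordinate the average of
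$$
(m/s)\,\mathbf 1\{v'\in C\}\,\delta(\text{label of }v,\ \text{label of }v').
$$
To estimate $I_C$, draw $\lceil3h(m/s)^2/\eta^2\rceil$ further items, each labeled by a uniform pair of distinct core annotators $v',v''$. Average their disagreement with weight $m(m-1)s^{-2}\mathbf 1\{v',v''\in C\}$. The rest of the test is unchanged. The guarantee is the same, and the cost bound grows by a factor $O(\ell/\beta)$.

## 4 Lower-Bound Analysis

We next ask whether a simpler or cheaper design could give the same guarantee. All the hard instances are binary tasks with human IAA at least $1/2$ in every group, so the difficulty does not come from low agreement. Appendix B contains the statements and proofs.

**Anonymous labels cannot certify perspectives.** Omar et al. observe that diverse labels may reflect either noise or a minority view. Proposition 1 makes this quantitative. At the default parameters, two pools with identical anonymous data have $\Gamma=0.05$ and $\Gamma\le-1/3$. In both, the LLM matches the human label distribution exactly on every item. Hence neither an equivalence test nor a per-item distributional test can supply the group-wise guarantee.

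**No design improves on the cubic rate.** Every $(\beta,\varepsilon)$-test, however adaptive, has worst-case expected cost
$$
\Omega\Big(\frac1{\beta\,\varepsilon^3\log^9(1/\varepsilon)}\Big)
$$
(Theorem 2). In the hard instance, annotators vary along about $1/\varepsilon$ directions, and exponentially many splits of them are equally coherent. Each annotator also has a tendency, of size about $\varepsilon$, to disagree with the LLM. In a failing pool these tendencies align with one hidden split. They do so through parities, so no small set of annotators reveals the alignment.

**Equal workloads lose a factor of $1/\varepsilon$.** A test that asks at most $n$ annotators for at most $t$ labels each needs
$$
nt=\Omega\Big(\frac1{\beta\,\varepsilon^4\log^2(1/\varepsilon)}\Big)
$$
(Theorem 3). Many annotators are needed to learn the shares of the groups, and some annotators must be measured precisely. Equal workloads pay the product of these two requirements. This applies to the dense design of the Alt-Test and to uniformly sparse designs alike.

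## 5 Conclusion

An LLM can be tested as a replacement within every group of annotators without knowing who belongs to any group. The cost is $\tilde\Theta(1/(\beta\varepsilon^3))$ labels. Attaining it requires linkable annotations and unequal workloads, but no demographic information.

These are worst-case results about annotation cost, and we report no experiments. The constants are not optimized, and the two bounds differ by logarithms. Enumerating committees takes time $\exp(O((1/\varepsilon+M)\ell))$. It remains open whether a polynomial-time test attains the same cost, and whether two labels per item force the extra factor $1/\beta$.

## Appendix A. Theoretical Guarantees

We first show that committees linearize within-group disagreement. We then analyze the estimator (1) and combine the two results.

### A.1 Population Quantities

Let $U_C(G)=2d(u_C,\mu_G)-I_C$.

**Lemma 1 (Committees).**

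1. Restrict $\Lambda$ to distributions $P,Q_i$ with $D_e(P)\ge d_0$, to $D_i\in[0,1]$, and to $D\in[-1,2]$. Then $\Lambda$ is nondecreasing in $D$. It is Lipschitz in the maximum norm, with a constant depending only on $L,\gamma,d_0$.
2. $U_C(G)\ge D_G$ for every committee $C$ and every group $G$.
3. If the members of $C$ are i.i.d. from $G$, then $\mathbb E\,U_C(G)\le D_G+\eta$.

*Proof.* All terms in the expansion of $E_i$ are nonnegative, so $E_i\ge(1-1/k)^2D_e(P)$. This is at least $(1-2/k)D_e(P)$, so the coefficient of $D$ is nonnegative. It is also at least $4d_0/9$. Hence $\Lambda$ is a maximum of sums of ratios of bounded Lipschitz functions, with denominators bounded below. This proves part 1.

Negative type gives $d(u_C-\mu_G,u_C-\mu_G)\le0$, that is, $D_G\le2d(u_C,\mu_G)-d(u_C,u_C)$. Since $I_C\le d(u_C,u_C)$, part 2 follows. For part 3, $\mathbb E\,d(u_C,\mu_G)=D_G$ and $\mathbb EI_C=(1-1/s)D_G$. ∎

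### A.2 Multilevel Estimation

For a bounded random variable $S$, let $\mathrm{Top}(S)$ be the supremum of $\mathbb E[\rho S]$ over densities $\rho$ with $0\le\rho\le1/\beta$ and $\mathbb E\rho=1$. We use the standard identity (Rockafellar and Uryasev, 2002; see Li et al., 2024, Lemma 1)
$$
\mathrm{Top}(S)=\min_\theta\big\{\theta+\beta^{-1}\mathbb E(S-\theta)_+\big\},
$$
where the minimum is attained at a $(1-\beta)$-quantile of $S$.

**Lemma 2 (Multilevel estimation).** Let $S\in[-1,1]$ and $S_1,\dots,S_J$ be random variables. Suppose that, with probability at least $1-\beta\eta$, we have $|S_j-S|\le2^{-j}$ for all $j$. Suppose that cohort $j$ consists of $n_j$ copies of $(S_1,\dots,S_j)$, and that all copies are independent. Then (1) satisfies
$$
\Pr\big(|\hat\sigma-\mathrm{Top}(S)|>11\eta\big)\le10e^{-h}/\eta .
$$

*Proof.* Let $b_j=2^{2-j}$ and $T=T_J$. By construction, $0\le T_j-T_{j-1}\le b_j$ and $T\in[-1,3]$.

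*Bias.* On the event in the hypothesis, we claim that $S-2^{1-j}\le T_j\le S$. This holds for $j=0$. If it holds for $j-1$, then $S_j-2^{-j}\le S\le T_{j-1}+b_j$. Thus $T_j=\max(T_{j-1},S_j-2^{-j})$, which lies in the claimed interval. So $|T-S|\le2\eta$ on this event, and $|T-S|\le4$ always. It follows that
$$
|\mathrm{Top}(T)-\mathrm{Top}(S)|\le2\eta+4\beta\eta/\beta=6\eta .
$$

*Variance.* Let $F(\theta)=\theta+\beta^{-1}\mathbb E(T-\theta)_+$ and $e(\theta)=F(\theta)-\mathrm{Top}(T)\ge0$. Let $\hat F(\theta)$ be the expression minimized in (1). For $\theta\ge-1$ we have $(T_0-\theta)_+=0$, so telescoping gives $\mathbb E\hat F(\theta)=F(\theta)$.

The increment $Y_j=(T_j-\theta)_+-(T_{j-1}-\theta)_+$ lies between $0$ and $\min\{b_j,(T-\theta)_+\}$. Moreover,
$$
\mathbb E\min\{b_j,(T-\theta)_+\}=\beta\big(b_j+F(\theta)-F(\theta+b_j)\big)\le\beta\big(b_j+e(\theta)\big).
$$
Hence $\mathbb EY_j^2\le\beta b_j(b_j+e(\theta))$. Since $n_j\ge Jhb_j^2/(\beta\eta^2)$ and $b_j\ge\eta$,
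$$
\operatorname{Var}\hat F(\theta)\le\sum_j\frac{\mathbb EY_j^2}{\beta^2n_j}\le\frac{\eta(\eta+e(\theta))}{h},\qquad 0\le\frac{Y_j}{\beta n_j}\le\frac\eta h .
$$

*Concentration.* By Bernstein's inequality, with probability at least $1-2e^{-h}$,
$$
|\hat F(\theta)-F(\theta)|\le\sqrt{2\eta(\eta+e(\theta))}+\tfrac23\eta\le3\eta+\tfrac12e(\theta).
$$
Take a union bound over the at most $5/\eta$ grid points. Then $\hat F\ge\mathrm{Top}(T)-3\eta$ on the grid. The slope of $F$ is at most $1$, so the first grid point at or above a minimizer has $e(\theta)\le\eta$. At that point, $\hat F\le\mathrm{Top}(T)+5\eta$. Adding the bias completes the proof. ∎

### A.3 Validity and Cost

**Theorem 1 (Validity and cost).** If the constant $A$ is large enough, both designs satisfy $\Pr(|\hat\Gamma-\Gamma|<\varepsilon/2)\ge1-\alpha$, and hence give $(\beta,\varepsilon)$-tests.

(a) The staircase design uses $O\big((1/\varepsilon+M)\,\ell^4/(\beta\varepsilon^2)\big)$ human labels.

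(b) The design with two labels per item uses $O\big((1/\varepsilon+M)\,\ell^5/(\beta^2\varepsilon^2)\big)$ human labels.

*Proof.* We begin with the staircase. Each of the next four steps fails with probability at most $\alpha/4$.

*Step 1: empirical profiles.* Consider a fresh annotator who labels all $t_J$ items. This annotator has $L$ label frequencies, $M$ disagreements with the judges, and $m$ disagreements with core annotators. By Hoeffding's inequality, the probability that one of these errs by more than $2^{-j}$ on the first $t_j$ items, for some $j$, is at most
$$
2J(L+M+m)e^{-2A\ell}\le\alpha\beta\eta/4 .
$$
Let $\mathcal D$ comprise the items, the core annotators and their labels. By Markov's inequality, with probability at least $1-\alpha/4$, the conditional probability of such an error given $\mathcal D$ is at most $\beta\eta$.

The last coordinate of a profile is an average of disagreements with core annotators. In the absence of an error, therefore, $\|\hat\xi_{C,j}-\xi_C\|_\infty\le2^{-j}$ for all $C$ and $j$.

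*Step 2: support functions.* Condition on such a $\mathcal D$. The cohort annotators are now independent, and Lemma 2 applies to $S=\langle\lambda,\xi_C(v)\rangle$, for which $\mathrm{Top}(S)=\sigma_C(\lambda)$. There are at most $m^s(3/\eta)^p$ pairs $(C,\lambda)$, and $\log m\le\log(2A)+2\ell$. Since $h=A(s+M)\ell$, a union bound gives, with probability at least $1-\alpha/4$,
$$
|\hat\sigma_C(\lambda)-\sigma_C(\lambda)|\le11\eta\quad\text{for all }C\text{ and all }\lambda\in\mathcal N.\tag{3}
$$

*Step 3: the core and the judges.* By Hoeffding's inequality, with probability at least $1-\alpha/4$, all disagreements between distinct core annotators and all coordinates of the $Q_i$ are estimated within $\eta$. Then $|\hat I_C-I_C|\le\eta$ for every $C$.

*Step 4: a committee for the worst group.* Fix a $\beta$-group $G^*$ with $\Delta_{\rm adj}(G^*)\le\Gamma+\eta$. For the analysis only, mark each core annotator $v$ with probability $\beta\frac{dG^*}{d\nu}(v)$. The number of marks is $\mathrm{Binomial}(m,\beta)$, and the marked annotators are i.i.d. from $G^*$.

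By a Chernoff bound, with probability at least $1-\alpha/8$ they suffice to form $\lceil\log_2(8/\alpha)\rceil$ disjoint committees. By Lemma 1 and Markov's inequality, each of these independently satisfies
$$
U_C(G^*)\le D_{G^*}+2\eta\tag{4}
$$
with probability at least $1/2$. So some committee satisfies (4) with probability at least $1-\alpha/4$.

*Conclusion.* Suppose all four steps succeed. Let $\mathcal Z_C=\{\mathbb E_G\xi_C(v):G\text{ a }\beta\text{-group}\}$. This is a convex set with support function $\sigma_C$, and (3) gives $\mathcal Z_C\subseteq\hat{\mathcal Z}_C$. Conversely, for $y\in\hat{\mathcal Z}_C$, rounding $\lambda$ to the net gives
$$
\operatorname{dist}_\infty(y,\mathcal Z_C)=\max_{\|\lambda\|_1\le1}\{\langle\lambda,y\rangle-\sigma_C(\lambda)\}\le22\eta+2\eta .
$$
By Lemma 1, every value in (2) is therefore within $O(\eta)$ of
$$
\Lambda\big(P_G,(D_{G,i}),U_C(G);Q\big)\ge\Delta_{\rm adj}(G)\ge\Gamma
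$$
for some $\beta$-group $G$. In the other direction, the committee in (4) and the point $y=\mathbb E_{G^*}\xi_C(v)$ give a value at most $\Gamma+O(\eta)$. These implied constants do not depend on $A$, so $|\hat\Gamma-\Gamma|<\varepsilon/2$ for large $A$.

The core gives $mt_J=O(\ell^2/(\beta\eta^3))$ labels. Each of the $J=O(\ell)$ cohorts gives $n_jt_j=O(Jh\ell/(\beta\eta^2))$ labels. This proves (a).

*Two labels per item.* Condition on the core annotators only. The cohort annotators are independent, because they use separate items. Fix $C$ and $v$. The weighted terms in the last coordinate are i.i.d. with mean $d(u_C,v)\le1$ and range $[0,m/s]$, so their variance is at most $m/s$. Bernstein's inequality gives
$$
\Pr\big(\exists j:\ \|\hat\xi_{C,j}-\xi_C\|_\infty>2^{-j}\big)\le2Jp\,e^{-3A\ell/8}\le\beta\eta .
$$
Lemma 2 needs this only for each fixed $C$, so (3) follows as before.

Likewise, the terms of $\hat I_C$ have mean $I_C$, and their range and variance are at most $(m/s)^2$. Hence $\Pr(|\hat I_C-I_C|>\eta)\le2e^{-h}$, which allows a union bound over committees. The rest of the proof is unchanged. The cohorts cost $O(m/s)=O(\ell/\beta)$ times as much as before, and estimating the $I_C$ costs $O(h\ell^2/(\beta^2\eta^2))$. This proves (b). ∎

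## Appendix B. Lower Bounds

All the instances use two labels with disagreement $1$, written $\pm1$. All judges equal a single judge $f$.

### B.1 Binary Tasks and Anonymous Labels

Let $w(v,x)$ be the mean label of $v$ on $x$, and let $w_G=\mathbb E_Gw(v,\cdot)$. In every instance, $f$ and each annotator have uniform label marginals, so all chance disagreements equal $1/2$. We have $D_G=(1-\mathbb E_xw_G^2)/2$ and $D_{G,i}=(1-\mathbb E_xfw_G)/2$. With $\kappa=1+k\gamma/2$, this gives
$$
R_h(G)=\mathbb E_xw_G^2,\qquad \frac k2\,\Delta_{\rm adj}(G)=\mathbb E_x\big[\kappa-1+fw_G-\kappa w_G^2\big].\tag{5}
$$

**Proposition 1 (Anonymous labels).** Suppose that every label comes from an independently drawn annotator. There are two pools that produce identically distributed data, for any number of labels per item. One has $\Gamma=\gamma/2$ and the other has $\Gamma\le-1/k$. In both, the LLM samples from the human label distribution of each item.

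*Proof.* On half of the items, the LLM and all annotators give the same uniform sign. On the other half, the LLM tosses a fair coin. In the first pool, all annotators also toss fair coins on these items. In the second, half of the annotators give a uniform sign $\phi(x)$ attached to the item, and the others give $-\phi(x)$.

The two pools have the same label distribution on every item. By (5), every group of the first pool has adjusted gap $\gamma/2$, and each half of the second has adjusted gap $-1/k$. ∎

### B.2 A Common Construction

For the remaining bounds, an annotator is a triple $(c,z,\zeta)$. It consists of a *camp* $c\in\{0,1,2,\dots\}$, a finite-dimensional *position* $z$ with $\|z\|_1\le1$, and a *score* $\zeta\in[-1,1]$. Writing $G(c)$ for the share of camp $c$ in $G$, define
$$
X(G)=\kappa\sum_{c\ge1}G(c)^2+\kappa\|\mathbb E_Gz\|_2^2+\mathbb E_G\zeta+\kappa(\mathbb E_G\zeta)^2 .
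$$

**Lemma 3 (Common construction).** For each $X^*\in[0,4\kappa]$, there are an item distribution, a judge and a labeling rule such that, for every group $G$ of any pool of triples,
$$
R_h(G)\ge\tfrac12,\qquad \Delta_{\rm adj}(G)=\frac{X^*-X(G)}{32\kappa k}.
$$
The score affects only the labels of *score items*. On these items, $-f(x)$ times the label is a fresh sign with mean $\zeta$.

*Proof.* Each item carries independent uniform signs: the label $f$ and the coordinates of a vector $\phi$. There are five kinds of items.

| Kind | Probability | Mean label $w$ |
|---|---|---|
| Unanimous | $1/2$ | $f$ |
| Camp | $1/(64\kappa)$ | $\phi_c$ if $c\ge1$, and $0$ if $c=0$ |
| Position | $1/(64\kappa)$ | $\langle z,\phi\rangle$ |
| Score | $1/(64\kappa)$ | $-\zeta f$ |
| Calibration | the rest, at least $29/64$ | $-f$ or $f/(2\kappa)$ |

Unanimous items ensure $R_h\ge1/2$ and contribute zero to the gap in (5). The next three kinds together contribute $(3(\kappa-1)-X(G))/(64\kappa)$.

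On the two types of calibration items, the integrand equals $-2$ and $\kappa-1+1/(4\kappa)\ge1/4$. By choosing their proportions, the total constant term can be set to any value in $[0,1/16]$. We set it to $X^*/(64\kappa)$. ∎

From now on, $\varepsilon'=32\kappa k\varepsilon$. By Lemma 3, a $(\beta,\varepsilon)$-test passes with probability at least $3/4$ if $\sup_GX(G)\le X^*-\varepsilon'$. It passes with probability at most $1/4$ if $\sup_GX(G)\ge X^*$.

### B.3 Adaptive Designs

Let $K\ge8$ be a multiple of $4$, and let $r$ be a positive integer. A *clause* is the random vector
$$
g=\sum_{j=1}^K\tau_je_{j,i_j}\in\mathbb R^{K\times r},
$$
where the indices $i_j\in\{1,\dots,r\}$ and the signs $\tau_j$ are independent and uniform. Then $\mathbb Egg^\top=I/r$. We pair $g$ with an offset $b\in[-K,K]$ in one of two ways.

- Under the **null law**, $b$ is uniform and independent of $g$.
- Under the **planted law** for an assignment $\mathbf a\in\{\pm1\}^{K\times r}$, let $\chi=\prod_j\tau_j\mathbf a_{j,i_j}$. Given $g$, the offset has density $\big(1-\chi\cos(\pi b/2)\big)/(2K)$.

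Since $K$ is even, both laws are invariant under $(g,b)\mapsto(-g,-b)$. In particular, $\mathbb Eg=0$ and $\mathbb Eb=0$. For a function $\psi(g,b)\in[-1,1]$ with $\mathbb E\psi=0$, let
$$
V(\psi)=\frac{Kr}2\|\mathbb E[\psi g]\|_2^2+\mathbb E[\psi b].
$$

**Lemma 4 (A hidden split).** Under the null law, $V(\psi)\le K/2$ for every such $\psi$. Under each planted law, some such $\psi$ has $V(\psi)\ge K/2+4/(\pi^2K)$.

*Proof.* Write $\bar g=\mathbb E[\psi g]$. For uniform $b$ and any real $y$, we have $\mathbb E|b+y|\le K/2+y^2/(2K)$, with equality if $|y|\le K$.

Under the null law, take $y=Kr\langle\bar g,g\rangle$. Then $\mathbb Ey^2=K^2r\|\bar g\|_2^2$, and
$$
\mathbb E[\psi b]+Kr\|\bar g\|_2^2=\mathbb E[\psi(b+y)]\le\mathbb E|b+y|\le\frac K2+\frac{Kr}2\|\bar g\|_2^2 .
$$
This is the first claim.

Under a planted law, take $y=\langle\mathbf a,g\rangle$ and $\psi=\operatorname{sign}(b+y)$, which has mean zero by symmetry. The variable $y$ is a sum of $K$ independent uniform signs whose product is $\chi$. Thus $y$ is even, $|y|\le K$, $\mathbb Ey^2=K$ and $\mathbb E\chi=0$. Since $4$ divides $K$, we also have $\cos(\pi y/2)=\chi$, and so $\chi\cos(\pi b/2)=\cos(\pi(b+y)/2)$.

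For $T=K\pm y$, integration by parts gives $\int_0^Tu\cos(\pi u/2)\,du=4(\chi-1)/\pi^2$. Therefore
$$
\mathbb E\big[|b+y|\,\big|\,g\big]=\frac K2+\frac{y^2}{2K}+\frac{4(1-\chi)}{\pi^2K}.
$$
Finally,
$$
\frac{Kr}2\|\bar g\|_2^2\ge\langle\mathbf a,\bar g\rangle-\frac{\|\mathbf a\|_2^2}{2Kr}=\mathbb E[\psi y]-\frac12 .
$$
Hence $V(\psi)\ge\mathbb E|b+y|-\frac12=\frac K2+\frac4{\pi^2K}$. ∎

We also use the following result.

**Fourier weight of decision trees** (Sherstov et al., 2021, Theorem 1.8). There is an absolute constant $A_0$ such that, if $\mathcal T:\{\pm1\}^n\to\{0,1\}$ is computed by a decision tree of depth $B_0$, then for $1\le j\le n$,
$$
\sum_{|U|=j}|\hat{\mathcal T}(U)|\le A_0^j\sqrt{\binom{B_0}j(1+\log_2n)^{j-1}} .\tag{6}
$$

**Theorem 2 (Adaptive designs).** There are constants $c_1,\varepsilon_0>0$ such that, for all $\beta\le1/2$ and $\varepsilon\le\varepsilon_0$, every $(\beta,\varepsilon)$-test uses at least
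$$
\frac{c_1}{\beta\,\varepsilon^3\log^9(1/\varepsilon)}
$$
human labels in expectation on some pool with $\Gamma\ge\varepsilon$.

*Proof.* Let $K$ be the least multiple of $4$ with $2^K\ge100\varepsilon^{-3}$. Set
$$
r=\Big\lfloor\frac1{64kK^4\varepsilon}\Big\rfloor,\qquad\omega=\frac{2\kappa}{K^3r},\qquad\bar\zeta=\omega K .
$$
For small $\varepsilon$, we have $K\ge8$, $r\ge16\kappa^2$ and $\bar\zeta\le1/4$.

*Step 1: the pools.* There are $\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ camps with $c\ge1$, each of share $2\beta$. Their members have $z=g/K$ and $\zeta=\omega b$. Any remaining annotators have $(c,z,\zeta)=(0,0,0)$. In the pool $\nu_0$, all camps follow the null law. In $\nu_{c,\mathbf a}$, camp $c$ instead follows the planted law for $\mathbf a$.

Let $X^\circ(G)$ be $X(G)$ without its last term, which lies in $[0,\kappa\bar\zeta^2]$. The $\beta$-groups inside one camp are exactly those with density $1+\psi$ relative to the law of that camp, where $|\psi|\le1$ and $\mathbb E\psi=0$. For such a group, $X^\circ=\kappa+\omega V(\psi)$.

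No other group has a larger $X^\circ$. Indeed, let $1-\theta=\max_{c\ge1}G(c)$, and move the remaining mass $\theta$ into a maximizing camp. This can be done with density at most $1/\beta$, because the camp has share $2\beta$. The first term of $X^\circ$ increases by at least $\kappa\theta$. Since $\|z\|_2\le K^{-1/2}$, the other two terms decrease by at most $4\kappa\theta/K+2\bar\zeta\theta\le\kappa\theta$.

Set $X^*=\kappa+\omega\big(K/2+4/(\pi^2K)\big)\le4\kappa$. By Lemma 4, each planted pool has $\sup X\ge X^*$. In $\nu_0$,
$$
X^*-\sup X\ge\frac{4\omega}{\pi^2K}-\kappa\bar\zeta^2=\frac\kappa{K^4r}\Big(\frac8{\pi^2}-\frac{4\kappa^2}r\Big)\ge\frac\kappa{2K^4r}\ge\varepsilon'.
$$
So the test passes with probability at least $3/4$ on $\nu_0$, and at most $1/4$ on each $\nu_{c,\mathbf a}$.

*Step 2: reduction to a decision tree.* Let $B_0=\lfloor c_0K^3r^3\rfloor\le\varepsilon^{-3}$, for a small constant $c_0\le1$ chosen below. Suppose that the expected cost on $\nu_0$ is at most $B_0/(40\beta)$. Then some camp $c\ge1$ gives at most $B_0/10$ labels in expectation.

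Let $\mathcal E$ be the event that the test passes after taking at most $B_0$ labels from this camp. By Markov's inequality, $\Pr(\mathcal E)\ge0.65$ on $\nu_0$. On $\nu_{c,\mathbf a}$ with a uniformly random $\mathbf a$, we have $\Pr(\mathcal E)\le1/4$. We will show that these probabilities differ by at most $0.02$.

List the annotators of camp $c$ in the order in which they are first queried. Nothing is known about an annotator before the first query, so this list can be drawn in advance, i.i.d. from the law of the camp. For $v,i\le B_0$, let $Y_{v,i}$ be the sign that annotator $v$ reveals on the $i$-th score item. Given the offsets, these signs are independent with means $\omega b_v$.

Now fix the coins of the test, the items, the camp memberships, the clauses $g_1,\dots,g_{B_0}$, the annotators outside the camp, and the randomness of all other labels. These have the same law in the two cases and are independent of $\mathbf a$. Given them, the law of $Y$ in each case depends only on the clauses. The indicator of $\mathcal E$ is then a decision tree $\mathcal T$ of depth at most $B_0$ in the $B_0^2$ variables $Y_{v,i}$.

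*Step 3: small sets of annotators reveal nothing.* Call a nonempty family of clauses an *even cover* if every coordinate is used by an even number of them. For $j$ given clauses to form an even cover, $j$ must be even and their indices must pair up in each of the $K$ rows. For $j\le r/4$, this has probability at most
$$
\big((j-1)!!\,r^{-j/2}\big)^K\le(j/r)^{jK/2}\le2^{-jK}.
$$
The probability that the $B_0$ clauses contain an even cover of size at most $r/4$ is thus at most $\sum_{j\ge2}(B_02^{-K})^j<0.01$.

Suppose there is no such cover. Then every nonempty product of at most $r/4$ distinct signs $\chi_v$ has mean zero over $\mathbf a$. Any collection of at most $r/4$ of these signs is therefore independent and uniform. The corresponding offsets are then independent and uniform on $[-K,K]$, exactly as under the null law.

It follows that $\mathbb E\prod_{(v,i)\in U}Y_{v,i}$ is the same in the two cases whenever $|U|\le r/4$. For every $U$, its absolute value is at most $\bar\zeta^{|U|}$ in both cases.

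*Step 4: large sets contribute little.* Expand $\mathcal T$ in the Fourier basis and apply (6). We have $1+\log_2B_0^2\le2K$, and $\binom{B_0}j\le(4eB_0/r)^j$ for $j>r/4$. The two expectations of $\mathcal T$ therefore differ by at most
$$
2\sum_{j>r/4}\Big(A_0\bar\zeta\sqrt{8eB_0K/r}\Big)^j\le2\sum_{j\ge1}\big(A_0\kappa\sqrt{32ec_0}\big)^j\le0.01
$$
for small enough $c_0$. Together with Step 3, this gives the contradiction.

Hence the expected cost on $\nu_0$ exceeds $B_0/(40\beta)$. Since $B_0$ is of order $K^{-9}\varepsilon^{-3}$ and $K=O(\log(1/\varepsilon))$, the theorem follows. ∎

### B.4 Equal Workloads

**Theorem 3 (Equal workloads).** There are constants $c_2,\varepsilon_0>0$ such that the following holds for all $\beta\le1/2$ and $\varepsilon\le\varepsilon_0$. If a $(\beta,\varepsilon)$-test queries at most $n$ annotators and takes at most $t$ labels from each, then
$$
nt\ge\frac{c_2}{\beta\,\varepsilon^4\log^2(1/\varepsilon)} .
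$$

*Proof.* We use Lemma 3 with $c=0$ and $z=0$. Then $X(G)=u+\kappa u^2$, where $u=\mathbb E_G\zeta$. This function is increasing for $u\ge-1/(2\kappa)$ and has slope at least $1$ for $u\ge0$. In each pair of pools below, we take $X^*$ to be the larger of the two values of $\sup X$.

*The number of annotators.* Let $\zeta\in\{0,1\}$. Take $\Pr(\zeta=1)=\beta/2$ in one pool and $\beta(1/2+\varepsilon')$ in the other, where $\varepsilon'\le1/2$. The largest values of $\mathbb E_G\zeta$ are $1/2$ and $1/2+\varepsilon'$, so the pass probabilities must differ by at least $1/2$.

The Kullback–Leibler divergence of the second law of $\zeta$ from the first is at most the chi-square divergence, which is at most $\frac83\beta\varepsilon'^2$. Even if all $n$ scores are revealed, Pinsker's inequality gives
$$
n\ge\frac3{16\beta\varepsilon'^2}.\tag{7}
$$

*The workload.* We may assume $n\le1/(\beta\varepsilon^4)$, since otherwise there is nothing to prove. Let $q$ be the least even integer with $2^q\ge40\varepsilon^{-4}$, and let $\omega=\sqrt q\,\varepsilon'$. For small $\varepsilon$, we have $\omega q\le1/(2\kappa)$.

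Let $b$ be a sum of $q$ independent uniform signs, conditioned on their product being $+1$ in one pool and $-1$ in the other. A share $2\beta$ of the annotators has $\zeta=\omega b$, and the rest have $\zeta=-\omega q$. Both laws of $b$ are symmetric, so the largest value of $\mathbb E_G\zeta$ is $\omega\,\mathbb E|b|$.

The second difference of $i\mapsto|q-2i|$ equals $4$ at $i=q/2$ and vanishes elsewhere. The two values of $\mathbb E|b|$ therefore differ by
$$
2\,\Big|2^{-q}\sum_i(-1)^i\binom qi|q-2i|\Big|=2\cdot2^{2-q}\binom{q-2}{q/2-1}\ge\frac1{\sqrt q}.
$$
Again the pass probabilities must differ by at least $1/2$.

The moments of $b$ of order below $q$ agree in the two pools. Consider $t$ signs that are independent with mean $\omega b$ given $b$. By Cauchy–Schwarz and Parseval's identity, the total variation distance between their two laws is at most
$$
\Big(\sum_{j\ge q}\binom tj(\omega q)^{2j}\Big)^{1/2}\le\Big(\sum_{j\ge q}(et\omega^2q)^j\Big)^{1/2}.
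$$
If $et\omega^2q\le1/4$, this is at most $2^{1-q}$. The test can be simulated from $t$ score signs per annotator, and only a share $2\beta$ of the annotators differs between the pools. The pass probabilities would then differ by at most $n\cdot2\beta\cdot2^{1-q}\le0.1$, a contradiction.

Hence $t>1/(4eq^2\varepsilon'^2)$. Multiplying by (7) and using $q=O(\log(1/\varepsilon))$ completes the proof. ∎
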